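\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Xn}{\mathbb X_n}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\Den}{\mathcal D}
\newcommand{\Hs}{\mathsf H}
\newcommand{\Rs}{\mathsf R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title[On the power of persistent cohomology rings]{On the Power of Persistent Cohomology Rings\\ for Statistical Inference in Dimension Three and Above}
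\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the thermodynamic regime, the limiting persistent Betti numbers of a random \v Cech complex depend on the sampling density $f$ only through the law of $f(X)$. We show that in dimension $d\ge3$ this loss of information disappears once multiplication by cohomology classes of degree zero is retained. The summary we study is the isomorphism type of the persistent cohomology ring, in degrees zero and one, on finite sets of thermodynamic radii that exhaust the positive rationals arbitrarily slowly. We consider continuous densities on $\R^d$ that vanish at infinity and have a connected positivity set, and prove that this discrete summary of a single sample identifies the density up to isometry. Its laws under two non-isometric densities are asymptotically singular. It yields a goodness-of-fit test that is consistent against all such alternatives, and an estimator that is consistent up to isometry on any family compact in the uniform norm. The proof shows that homologous loops join subcritical clusters into a percolating network whose large-scale geometry is Euclidean. No rates of convergence are obtained.
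\end{abstract}

\maketitle

\section{Introduction}

Let $\Xn$ be a set of $n$ independent observations from a density $f$ on $\R^d$. Topological data analysis describes $\Xn$ through the union of balls centred at its points. In the \emph{thermodynamic regime} the radii are of order $n^{-1/d}$, and the union has of the order of $n$ components and holes. The best understood summaries at this scale are the persistent Betti numbers, which obey laws of large numbers and central limit theorems \citep{HST,GTT,KP}.

\citet{VFKS} found a basic obstruction to inference with these summaries. Two densities $f$ and $g$ are \emph{$\mathcal F$-equivalent} if $f(X)$ and $g(Y)$ have the same law, where $X\sim f$ and $Y\sim g$. They showed that the limiting persistent Betti numbers of such densities coincide in every degree and at all radii. An $\mathcal F$-equivalence class is very large, since it contains $f\circ\varphi$ for every volume-preserving diffeomorphism $\varphi$. \citet{FH} proved a converse for expected Euler characteristic curves, and \citet{DHST} observed the resulting loss of power in a goodness-of-fit test.

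The obstruction has a simple cause. Near a typical observation the sample looks like a homogeneous Poisson process, and Betti numbers add up local contributions without recording where they come from. One might expect every homotopy invariant at this scale to share the defect. This raises the question:

\begin{quote}
\emph{How much of the density does the topology of a sample determine at the thermodynamic scale?}
\end{quote}

We prove that for $d\ge3$, and for continuous densities that vanish at infinity and have a connected positivity set, it determines everything except a rigid motion. It suffices to supplement persistent cohomology in degrees zero and one with its simplest cup products, those with $H^0$. These record which component carries which loop. The resulting invariant is the \emph{decorated merge tree} of \citet{CHMNO}, who proved its stability and showed by examples that it is finer than the barcode. Other invariants of the persistent cohomology ring are studied by \citet{CMSZ}.

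The closest positive results start from different data. \citet{BHLLT} recover a generic point cloud from the exact real endpoints of its Vietoris--Rips barcode, provided that an associated graph is globally rigid. Our summary contains no such real numbers, and we assume no rigidity. When the entire supercritical geometric graph is observed, its path metric reflects the ambient geometry \citep{YCG,DGM}, and the first homology of an underlying manifold can be recovered \citep{Gor}. That graph is not a homotopy invariant, and the cohomology ring does not record which points of a component are adjacent. The main task here is to find a substitute for it inside the ring.

\subsection{Contributions}

Let $\Hs_n$ be the summary in Definition~\ref{def:ring}. For $d\ge3$ and the densities described above, we obtain the following results.

\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
\item The laws of $\Hs_n$ under two densities are equal if the densities differ by an isometry, and are asymptotically singular otherwise (Theorem~\ref{thm:main}).
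\item There is a goodness-of-fit test based on $\Hs_n$ that is consistent against every non-isometric alternative in the class. On any model that is compact in the uniform norm, $\Hs_n$ also gives an estimator of $f$ that is consistent up to isometry (Theorem~\ref{thm:inference}).
\item The mechanism is a new percolation process. Call two components at radius $r$ \emph{linked} if they carry loops with the same nonzero homology class at a sufficiently large radius $R$. For a Poisson process, links percolate at some radii $r$ at which all components are finite (Theorem~\ref{thm:blocks}). Between typical points of the resulting network, the path metric is asymptotically a multiple of the Euclidean one (Proposition~\ref{prop:shape}).
\end{enumerate}

Section~\ref{sec:background} collects the background, and Section~\ref{sec:main} states the statistical results. Sections~\ref{sec:algebra} and~\ref{sec:geometry} present their algebraic and probabilistic ingredients. Proofs are given in Section~\ref{sec:proofs}, limitations are discussed in Section~\ref{sec:discussion}, and two lattice estimates are placed in the Appendix.

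\section{Background}\label{sec:background}

Throughout, $d\ge3$ and (co)homology has coefficients in $\Z_2$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\#$ for cardinality, and $B(x,r)$ for an open ball. Let $\Den$ be the set of continuous probability densities on $\R^d$ that tend to zero at infinity. Let $\Den_c$ consist of those $f\in\Den$ for which $\{f>0\}$ is connected. We write $f\cong g$ if $f=g\circ u$ for an isometry $u$ of $\R^d$.

\subsection{\v Cech Complexes and Persistent Cohomology}

A \emph{configuration} is a locally finite set $\omega\subset\R^d$. Put $U_r(\omega)=\bigcup_{x\in\omega}B(x,r)$. The \v Cech complex $\K(\omega,r)$ is the nerve of these balls, and $\K(\omega,0)$ is the discrete set $\omega$. By the nerve lemma, $\K(\omega,r)$ is homotopy equivalent to $U_r(\omega)$ for $r>0$, compatibly with inclusions. An \emph{$r$-cluster} $C$ is the set of points of $\omega$ in one component of $U_r(\omega)$, and $[C]$ denotes that component.

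Fix finite sets $\Rs_1\subset\Rs_2\subset\cdots$ whose union is the set of positive rationals. They may grow arbitrarily slowly. Write $X_n=n^{1/d}\Xn$ for the rescaled sample. At sample size $n$, put $\bar x=n^{-1/d}x$.

\begin{definition}[Persistent cohomology ring]\label{def:ring}
For an $n$-point configuration $\omega$, let $\Hs_n(\omega)$ be the isomorphism class of the diagram
\[
H^0(\K(\omega,r))\oplus H^1(\K(\omega,r)),\qquad r\in\{0\}\cup\Rs_n,
\]
with its grading, its restriction maps, and the cup products $H^0\times H^k\to H^k$ for $k=0,1$. The summary of the sample is $\Hs_n=\Hs_n(X_n)$.
\end{definition}

For each $n$ this statistic takes finitely many values. If the products are forgotten, what remains is exactly the list of persistent Betti numbers in degrees zero and one at the chosen radii.

\subsection{Poisson Processes and Percolation}

Let $\pr_\lambda$ be the law of the Poisson process of intensity $\lambda$, and $\pr^0_\lambda$ its law with a point added at the origin. We use the Mecke formula, the Harris inequality and the Margulis--Russo formula for Poisson processes \citep{LP}, together with two standard facts.

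\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F1} There is a critical radius $r_c(\lambda)=r_c(1)\lambda^{-1/d}\in(0,\infty)$; we set $r_c(0)=\infty$. For $r<r_c(\lambda)$, the diameter of the $r$-cluster of the origin has an exponential tail. For $r>r_c(\lambda)$, there is almost surely exactly one infinite $r$-cluster, and it has positive density. In that case the process restricted to a cube of side $L$ has exactly one cluster of diameter at least $L/10$, with probability tending to one as $L\to\infty$. See \citet{PP} and \citet[Chapters 9 and 10]{Pen}.
\item\label{F2} There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Consider site percolation on $\Z^d$ in which sets at sup-distance greater than $11$ are independent, and each site is open with probability greater than $1-\varepsilon_0$. Then there is almost surely a unique infinite open cluster. Let $j^*$ be its site nearest to $j$, with ties broken lexicographically. The following quantities have all moments bounded in terms of $d$ and the order: the distance $|j-j^*|$; the graph distance in that cluster between $i^*$ and $j^*$, for adjacent $i,j$; and the diameter of the open cluster of $j$ when it is finite. This follows from \citet{LSS}, \citet{AP} and a Peierls bound on the holes of the infinite cluster.
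\end{enumerate}

\section{Injectivity of $\Hs_n$ and Consistent Inference}\label{sec:main}

\begin{theorem}[Injectivity]\label{thm:main}
Let $d\ge3$, $f\in\Den_c$ and $g\in\Den$. If $f\cong g$, then $\Hs_n$ has the same law under $f$ and $g$. Otherwise the total variation distance between the two laws tends to one.
\end{theorem}

The first assertion is immediate. The second follows from part (i) of the next result.

\begin{theorem}[Testing and estimation]\label{thm:inference}
Let $d\ge3$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $f_0\in\Den$ there is a sequence of tests, depending only on $\Hs_n$, whose size under $f_0$ tends to zero and whose power tends to one against every $f\in\Den_c$ with $f\not\cong f_0$.
\item Let $\mathcal P\subset\Den_c$ be compact in the uniform norm. There are estimators $\hat f_n\in\mathcal P$, depending only on $\Hs_n$, such that under every $f\in\mathcal P$
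\[
\inf_{u\ \mathrm{isometry}}\|\hat f_n\circ u-f\|_\infty\longrightarrow0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The \v Cech filtration is invariant under isometries, so no summary of it can identify more than Theorem~\ref{thm:main} does.

(ii) Some connectivity assumption is needed. Suppose that the support consists of two compact pieces at positive distance and that $\max\Rs_n=o(n^{1/d})$. A small translation of one piece then leaves the law of $\Hs_n$ unchanged for large $n$.
\end{remark}

\begin{example}
Let $f_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, with $\det\Sigma=1$. Then $f_\Sigma(X)$ is distributed as $(2\pi)^{-d/2}e^{-\chi^2_d/2}$, so the limiting persistent Betti numbers do not depend on $\Sigma$. The supports and the superlevel filtrations of these densities also have the same topology. Nevertheless, when $\Sigma$ ranges over a compact set, Theorem~\ref{thm:inference} estimates all of its eigenvalues consistently from $\Hs_n$.

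Similarly, the spherical construction of \citet{VFKS} gives $\mathcal F$-equivalent densities proportional to $\exp\{-|x|^2\xi(x/|x|)^2\}$. Here $\xi$ is positive and continuous on the unit sphere, with $\int\xi^{-d}$ fixed. The summary $\Hs_n$ identifies $\xi$ up to an orthogonal transformation.
\end{example}

\section{Injectivity I: Algebraic Perspective}\label{sec:algebra}

We first extract a metric from the ring.

\begin{definition}[Links]
Fix $0<r<R$. Distinct $r$-clusters $C,C'$ are \emph{linked} if there are $1$-cycles $\gamma$ in $[C]$ and $\gamma'$ in $[C']$ with the same nonzero class in $H_1(U_R(\omega))$. A \emph{chain} is a sequence $C_0,\dots,C_m$ of $r$-clusters, $m\ge0$, in which consecutive clusters are linked. Two points are in the same \emph{class} if a chain joins their clusters. Put $D(x,x)=0$ and, for $x\ne y$,
\[
D(x,y)=D_{r,R}(x,y)=\inf\Big\{\sum_{i=0}^m\#C_i:\ C_0,\dots,C_m\text{ is a chain},\ x\in C_0,\ y\in C_m\Big\}.
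\]
\end{definition}

The function $D$ is a metric that may take the value $\infty$. For fixed $R$, classes can only grow with $r$. For $s<R$, we say that $x$ satisfies $\mathsf C(s,t,k)$ if some chain of $s$-clusters starts at the cluster of $x$, ends in a cluster with at least $k$ points, and has at most $t$ points in its other clusters. Thus $\mathsf C(s,0,k)$ says that the $s$-cluster of $x$ has at least $k$ points.

\begin{lemma}\label{lem:ring}
If $\Hs_n(X)=\Hs_n(Y)$, there is a bijection $\Phi:X\to Y$ that preserves clusters and links at all radii in $\Rs_n$. In particular, it preserves $D$ and $\mathsf C(s,t,k)$ at these radii.
\end{lemma}

Links are useful because they force clusters to be close. Call a component of $\R^d\setminus U_R(\omega)$ a \emph{cavity}.

\begin{lemma}\label{lem:cavity}
\begin{enumerate}[label=\textup{(\roman*)}]
\item A $1$-cycle in $U_R(\omega)$ is null-homologous there if and only if it is null-homologous in $\R^d\setminus V$ for every cavity $V$.
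\item Suppose that $\gamma,\gamma'$ link $C,C'$, and let $V$ be a cavity such that $\gamma$ is nonzero in $H_1(\R^d\setminus V)$. Then $V$ meets $\conv[C]$ and $\conv[C']$. If $V$ is bounded, then $[C]$ and $[C']$ both meet $\conv V$.
\end{enumerate}
\end{lemma}

A statement about $\omega$ and finitely many of its points is \emph{certified} if, for some ball containing these points, it holds in every finite configuration that agrees with $\omega$ on that ball.

\begin{lemma}\label{lem:local}
Suppose that all cavities of $\omega$ are bounded, and let $x\in\omega$ and $t<\infty$. Then the value of the finite set $\{(y,D(x,y)):D(x,y)\le t\}$ is certified. If $x$ satisfies $\mathsf C(s,t,k)$, this is certified. If it does not, and all $s$-clusters are finite, the failure is certified.
\end{lemma}

\section{Injectivity II: Percolation and Geometry}\label{sec:geometry}

We next describe $D$ for a Poisson process. Densities of sets are taken along the balls $B(0,L)$.

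\begin{lemma}\label{lem:unique}
There are constants $\Lambda=\Lambda(d)$ and $A=A(d,r)$ with the following property. If $r<R$ and $\lambda R^d\ge\Lambda$, then $R\ge20\,r_c(\lambda)$, and $\pr_\lambda$-almost surely:
\begin{enumerate}[label=\textup{(\roman*)}]
\item All cavities are bounded, and for every $x\in\omega$
\[
\rho(x):=\sup_{y\in\omega}\big(|x-y|-A\,D(x,y)\big)<\infty .
\]
\item If some class has positive lower density, then exactly one class $\G$ has positive upper density. It is an ergodic, isometry-invariant point process, and it meets the infinite $s$-cluster for every $s>r_c(\lambda)$.
\end{enumerate}
\end{lemma}

The central result is that such a class exists below the critical radius, and does so robustly. Partition $\R^d$ into cubic \emph{blocks} of side $\ell$, indexed by $\Z^d$. Attach an independent uniform random variable to each block. These variables are used only in the proofs.

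\begin{theorem}[Links percolate below the critical radius]\label{thm:blocks}
Let $\lambda_0R^d>\Lambda$. There are a rational $r$, constants $\ell,K$, and a compact interval $J$ with $\lambda_0$ in its interior, such that $r<r_c(\lambda)$ and $\lambda R^d>\Lambda$ on $J$, and such that the following holds. There is a rule that declares each block $j$ open or closed and selects a point $p_j\in\omega$ in each open block. The rule is the same for all blocks, and uses only the points and variables in the concentric cube of side $11\ell$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item In every configuration, $D(p_i,p_j)\le K$ for adjacent open blocks $i,j$.
\item For every Poisson process whose intensity function takes values in $J$ on that cube, the block is open with probability greater than $1-\varepsilon_0$.
\end{enumerate}
\end{theorem}

We call such a triple $(r,R,J)$, with its rule, \emph{admissible}. For $v$ in block $j$, put $b(v)=p_{j^*}$, with $j^*$ as in \ref{F2}.

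\begin{proposition}[Euclidean geometry]\label{prop:shape}
Let $(r,R,J)$ be admissible. There are constants $C,c_0>0$ and a measurable function $\nu:J\to[1/A,C]$ such that the following hold for every $\lambda\in J$ and $M,\varepsilon>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The class $\G$ exists and contains every $b(v)$. We write $\theta(\lambda)>0$ for its intensity.
\item $\sup_{|v|\le ML}\E_\lambda\big|D(b(0),b(v))-\nu(\lambda)|v|\big|=o(L)$ as $L\to\infty$.
\item Under $\pr^0_\lambda$, the number of $y$ with $D(0,y)\le ML$ and $\nu(\lambda)|y|\ge D(0,y)+\varepsilon L$ is $o(L^d)$ in probability.
\item Let $\G_t$ be the set of $x$ with $\#\{y:D(x,y)\le t\}\ge c_0t^d$. Then $\pr^0_\lambda(0\in\G_t\,\triangle\,\G)\to0$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

The set $\G_t$ makes sense in a finite configuration, and it is preserved by $\Phi$. To transfer these facts to finite configurations, we specify what it means to resemble a sample from $g$.

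Call a statement about a point $x\in\omega$ \emph{basic} if it is a Boolean combination of statements $\mathsf C(s,t,k)$ and statements of the form ``at least $m$ points $y$ satisfy $D(x,y)\le t$ and $|x-y|\ge\alpha D(x,y)+\beta$'', with all radii and parameters rational. For a basic statement and an integer $k$, consider the indicator that it holds at $0$ in every finite configuration agreeing with $\omega$ on $B(0,k)$. This indicator is Borel, because basic statements about configurations of a given size are semialgebraic. Let $\mathcal L$ be the countable family of these indicators, together with the constant $1$. Finally, put $\kappa_n=n^{1/(2d)}$ and
\[
\rho_n(x)=\sup_{y\in\omega}\big(\min(|x-y|,\kappa_n)-A\,D(x,y)\big)\ \ge0 .
\]

\begin{definition}[Typical sequences]
Let $g\in\Den$. A sequence of $n$-point configurations $Y_n$, indexed by an infinite set of integers, is \emph{$g$-typical} if:
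\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item\label{T1} For every $F\in\mathcal L$, the measures $n^{-1}\sum_{y\in Y_n}F(Y_n-y)\,\delta_{\bar y}$ converge weakly to $g(z)\,\E^0_{g(z)}F\,dz$.
\item\label{T2} For all rational $r<R$, the averages $n^{-1}\sum_{y\in Y_n}\rho_n(y)^8\,\one\{g(\bar y)R^d\ge3\Lambda\}$ are bounded.
\end{enumerate}
\end{definition}

By the portmanteau theorem, \ref{T1} implies that for every basic statement $\mathsf E$ and closed set $S$,
\begin{equation}\label{eq:port}
\limsup_n\frac1n\#\{y\in Y_n:\bar y\in S,\ \mathsf E\text{ fails at }y\}\le\int_S g(z)\,\pr^0_{g(z)}(\mathsf E\text{ is not certified})\,dz .
\end{equation}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\Xn$ be sampled from $f\in\Den_c$. Every infinite set of integers has an infinite subset $I$ for which the following holds almost surely. If $g\in\Den$, and $(Y_n)$ is a $g$-typical sequence indexed by an infinite subset of $I$ with $\Hs_n(Y_n)=\Hs_n(X_n)$, then $f\cong g$.
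\end{theorem}

Here $g$ and $(Y_n)$ may depend on the samples. This is what allows Theorem~\ref{thm:inference} to be deduced by a minimum distance argument.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ring}}

The primitive idempotents of $H^0(\K(X,r))$ are the indicators $e_C$ of the $r$-clusters. At radius zero they are the points, so an isomorphism defines a bijection $\Phi$. Restricting $e_C$ to radius zero lists the points of $C$, so $\Phi$ preserves clusters. The annihilator of the image of $H_1([C])\to H_1(U_R)$ is
\[
N_C=\{a\in H^1(\K(X,R)):e_C\smile a|_{\K(X,r)}=0\}.
\]
Hence $C$ and $C'$ are linked if and only if $N_C+N_{C'}\ne H^1(\K(X,R))$. An isomorphism preserves this condition.\qed

\subsection{Proof of Lemma~\ref{lem:cavity}}

Within a closed ball the complement of $U_R$ is semialgebraic. Thus only finitely many cavities meet a given ball, and every union of cavities is closed. For disjoint closed sets $V,V'$, the Mayer--Vietoris sequence gives
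\[
H_1(\R^d\setminus(V\cup V'))\cong H_1(\R^d\setminus V)\oplus H_1(\R^d\setminus V').
\]
Take a ball containing the cycle. Apply this isomorphism repeatedly to the cavities that meet the ball and to the union of all the others. The cycle is null-homologous in the complement of the latter set, and (i) follows.

In (ii), both $\gamma$ and $\gamma'$ are nonzero in $H_1(\R^d\setminus V)$, so neither lies in a convex set disjoint from $V$. If $V$ is bounded, neither lies in $\R^d\setminus\conv V$, which is homotopy equivalent to $S^{d-1}$ and has $H_1=0$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $C$ be a finite cluster. Finitely many cavities meet $\conv[C]$, and they are bounded. Therefore $C$ and this list of cavities are unchanged by sufficiently remote modifications of $\omega$. By Lemma~\ref{lem:cavity}(ii), the component of any cluster linked to $C$ meets the convex hull of one of these cavities. This leaves finitely many candidates.

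A finite candidate $C'$ is also unchanged. By Lemma~\ref{lem:cavity}(i), whether it is linked to $C$ depends only on the cavities meeting $\conv([C]\cup[C'])$. The points of an infinite candidate that lie near $C$ remain in clusters of more than $t$ points. Induction on the length of a chain gives the first and third assertions. For the second, the cycles that witness the last link are compact. By the same reasoning they continue to witness a link to a cluster of at least $k$ points.\qed

\subsection{Proof of Lemma~\ref{lem:unique}}

Tile $\R^d$ by closed cubes of diameter $R/2$. A cube containing a point of $\omega$ lies in $U_R$, so every cavity lies in a connected union of empty cubes. Choose $\Lambda\ge(20r_c(1))^d$ so large that $\exp(-\Lambda(2\sqrt d)^{-d})\le p_0$, where $p_0$ is as in Lemma~\ref{lem:cubes}. That lemma shows that cavities are bounded.

Consider a chain from $x$ to $y$. By Lemma~\ref{lem:cavity}, the convex hulls of consecutive components meet a common cavity. Also, $\conv[C]$ has diameter at most $2r\,\#C$. Hence some polygonal curve from $x$ to $y$ spends length at most $2rD(x,y)$ outside the empty cubes. Put $A=2r/c_1$ and anchor the tiling at $x$. With $c_1$ and the events $\mathsf B_k(x)$ of Lemma~\ref{lem:cubes}, we obtain
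\begin{equation}\label{eq:reach}
\rho_n(x)^8\le2^8+\sum_{1\le k\le\kappa_n}(k+1)^8\,\one\{\mathsf B_k(x)\}.
\end{equation}
Indeed, if $\min(|x-y|,\kappa_n)-AD(x,y)>2$, then $\mathsf B_k(x)$ occurs for $k=\lfloor\min(|x-y|,\kappa_n)\rfloor$. The same bound holds for $\rho$ with an infinite sum. This proves (i).

For (ii) we adapt the merging argument of \citet{NS}. Adding points can destroy links, so we need the following claim.

\smallskip
\emph{Let $\mathcal N$ be a null set of configurations. For almost every $\omega$ and every ball $B$ there is a finite set $\xi$ such that $\omega\cup\xi\notin\mathcal N$, each class of $\omega$ lies in a class of $\omega\cup\xi$, and $\omega\cap B$ lies in one cluster of $\omega\cup\xi$.}
\smallskip

We may take $B=B(0,k)$ with $k$ an integer. Let $Z\supset B$ be the bounded connected set of Lemma~\ref{lem:cubes}(ii). It takes only countably many values. For each value, adding an independent Poisson process on it gives a law absolutely continuous with respect to $\pr_\lambda$. Thus for almost every $\omega$ there is a finite $\xi\subset Z$ with $U_r(\xi)\supset Z$ and $\omega\cup\xi\notin\mathcal N$. All components meeting $Z$ are then merged.

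Let $\gamma,\gamma'$ link $C,C'$ in $\omega$, and take a cavity $V$ as in Lemma~\ref{lem:cavity}(ii). The two cycles remain homologous after $\xi$ is added. If $\dist(V,Z)\ge R$, then $V$ remains uncovered and their class remains nonzero. Otherwise the definition of $Z$ gives $\conv V\subset Z$, so $C$ and $C'$ are merged. This proves the claim.

The lower densities of the classes sum to at most $\lambda$. Their supremum $\theta>0$ is therefore attained, and it is constant by ergodicity. Merging two maximizers would give lower density at least $2\theta$, so there is only one maximizer $\G$. As an equivariant function of $\omega$, it is ergodic and isometry-invariant. By the ergodic theorem it has density $\theta$. If another class had positive upper density, merging it with $\G$ would produce a maximizer with upper density greater than $\theta$, which is impossible.

Finally, the event that $\G$ misses the infinite $s$-cluster has probability zero or one. Apply the claim to a ball meeting both sets. The resulting configuration lies outside this event, so the probability is zero.\qed

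\subsection{Proof of Theorem~\ref{thm:blocks}}

We use the enhancement method of \citet{AG}, in a continuum form close to that of \citet{FPR}, followed by a block construction with seeds in the spirit of \citet{GM}.

Measure lengths in units of $2r$, so that points at distance less than $1$ are adjacent. The intensity becomes $\lambda=\lambda_0(2r)^d$, which increases to a critical value $\lambda_c$ as $r\uparrow r_c(\lambda_0)$. For $r$ close to $r_c(\lambda_0)$, the outer radius $R'=R/(2r)$ lies in $[R_*,2R_*]$, where $R_*=R/(2r_c(\lambda_0))\ge10$. The constants in Steps 1 and 2 depend only on $d$ and $R_*$.

\step{Step 1: A local pattern that creates a link.}
Put $a=10R_*$ and $G=4a$. Consider the two parallel circles
\[
\Gamma_\pm=\{(a\cos t,a\sin t,\pm2,0,\dots,0):t\in\R\}.
\]
Attach to each a straight tail, running from $(a,0,\pm2,0,\dots,0)$ in direction $e_1$ up to distance $1/4$ from $\partial B(0,G)$. Mark points along the circles and tails, including the ends of the tails, at spacings between $1/4$ and $1/2$. We say that $z$ \emph{carries a coupler} if $(\omega-z)\cap B(0,G)$ consists of exactly one point within $1/100$ of each mark.

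The two halves of a coupler are connected, and they are not adjacent to each other. Their clusters are nevertheless equal or linked, whatever the configuration outside $B(z,G)$. To see this, take $z=0$. The cylinder between $\Gamma_+$ and $\Gamma_-$ lies in $U_{R'}$, so the circles are homologous there. The $(d-2)$-sphere
\[
\Sigma=\{x:x_2=0,\ |x+ae_1|=a/2\}
\]
is at distance at least $a/2-3>R'$ from $\omega$. Each circle has linking number one with $\Sigma$, so their common class is nonzero.

Let the \emph{sites} be the points of $T\Z^d$, and put $W=T\sqrt{d+1/2}$, where $T\gg G$. Distances between sites have the form $T\sqrt k$ with $k$ an integer. For large $T$, every ball $B(z',G)$ around a site is therefore at distance more than $100$ from every sphere $\partial B(z,W)$ around a site.

\step{Step 2: A differential inequality.}
Let $\Pi\subset\Pi'$ be the cubes of sides $5\ell$ and $7\ell$ concentric with a block. Let $S_1,S_2$ be balls of radius $m$ in the middle halves of that block and of an adjacent one. Let $S_i^+$ be the concentric balls of radius $m+3W$. We assume $\ell\gg m+W$.

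Take a Poisson process with intensity $\mu$ on $\Pi^\circ=\Pi\setminus(S_1^+\cup S_2^+)$, zero on $S_1\cup S_2$, and $\lambda$ on the rest of $\Pi'$, where $\lambda,\mu\in[\lambda_c/2,2\lambda_c]$. Declare each site $z$ with $B(z,G)\subset\Pi'\setminus(S_1\cup S_2)$ \emph{active}, independently with probability $\sigma$. Join adjacent points by an edge, and add an edge between the two halves of each coupler at an active site. The $i$th \emph{target} consists of the points within distance $1/2$ of $S_i$. Let $\mathsf A$ be the event that a path joins the two targets, and let $\Theta(\mu,\sigma)$ be its probability. We claim that
\begin{equation}\label{eq:AG}
\partial_\mu\Theta\le C_1\,\partial_\sigma\Theta ,
\end{equation}
with $C_1$ independent of $m,\ell,\lambda,\mu,\sigma$ and of the positions of $S_1,S_2$.

Call a location $x$ pivotal if $\mathsf A$ fails in $\omega$ and holds in $\omega\cup\{x\}$. Call a site pivotal if $\mathsf A$ holds exactly when it is active. The Margulis--Russo formulas give
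\[
\partial_\mu\Theta\le\int_{\Pi^\circ}\pr(x\text{ pivotal})\,dx,\qquad \partial_\sigma\Theta=\sum_z\pr(z\text{ pivotal}).
\]
It suffices to show that $\pr(x\text{ pivotal})\le C\,\pr(z\text{ pivotal})$ for the site $z$ nearest to $x$. Note that $|x-z|<W/2$, and that $B(z,W+100)$ lies in $\Pi'$ and avoids the targets.

Suppose that $x$ is pivotal. A path between the targets in $\omega\cup\{x\}$ must enter $B(z,W)$. Follow it from each end until just before it first enters this ball. This gives two paths that lie in different components of the graph of $\omega$. Call a vertex of either path a \emph{record} if it is closer to $z$ than all its predecessors, and call its distance from $z$ its radius. Near $\partial B(z,W)$ all edges have length less than $1$, so successive record radii there differ by less than $1$.

Among pairs of records, one from each path, with radii in $[W,W+3]$, choose a pair whose radii are closest. Name them so that
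\begin{equation}\label{eq:pair}
W\le|y_2-z|<|y_1-z|\le W+3,\qquad |y_1-z|-|y_2-z|\le\tfrac12,\qquad |y_1-y_2|\ge1 .
\end{equation}
No record has an intermediate radius. Hence all predecessors of $y_1$ and $y_2$ lie outside the closed ball $B_*$ of radius $|y_1-z|$ around $z$. Therefore the following event $E(y_1,y_2)$ occurs: in $(\omega\setminus B_*)\cup\{y_1,y_2\}$, the event $\mathsf A$ fails and $y_1,y_2$ are joined to different targets. This event does not depend on $\omega\cap B_*$. By the Mecke formula,
\begin{equation}\label{eq:mecke}
\pr(x\text{ pivotal})\le(2\lambda_c)^2\iint\pr(E(y_1,y_2))\,dy_1\,dy_2,
\end{equation}
where the integral is over the pairs satisfying \eqref{eq:pair}.

We now refill $B_*$, joining $y_1$ and $y_2$ to the two halves of a coupler at $z$. Suppose first that $|y_1-y_2|\le100$. Replace the nearby part of $\partial B_*$ by its tangent hyperplane at $y_1$, with inward normal $\mathbf n$. The resulting errors tend to zero uniformly as $T\to\infty$, and the inequalities below have fixed slack. The tangential component of $y_1-y_2$ has length at least $\sqrt3/2$. Let $e$ be its direction, and put
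\[
v_1=\tfrac14e+\tfrac{\sqrt{15}}4\mathbf n,\qquad v_2=-\tfrac14e+\tfrac{\sqrt{15}}4\mathbf n .
\]
Consider the segments $\{y_i+\tau v_i:0.8\le\tau\le30\}$. Each is at distance at least $\sqrt3/2+0.2>1.06$ from the other segment and from the other point $y_j$. If $w\notin B_*$ and $t=|w-y_i|\ge1$, then $v_i\cdot(w-y_i)\le t/4$, and so
\[
|w-y_i-\tau v_i|^2\ge t^2-\tfrac12t\tau+\tau^2\ge\tfrac34(t^2+\tau^2)\ge1.23 .
\]
Thus a point within $1/100$ of the $i$th segment can be adjacent to a point of $\omega\setminus B_*$ only if the latter is already adjacent to $y_i$. When $|y_1-y_2|>100$, radial segments have the same properties.

The inner ends of the segments are at least $10$ apart and lie in $B(z,W-20)$. Continue them to the two tails by curves of bounded length in $B(z,W-2)$. Keep each curve at distance at least $2$ from the other curve, the other segment and the other half of the coupler. Keep both curves away from the balls $B(z',G)$, except where they reach the tails. Mark points along the segments and curves, starting at $\tau=0.8$, so that consecutive marks, including the end of the tail, are between $1/4$ and $3/4$ apart. No new mark is placed within $1/10$ of $B(z,G)$.

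Suppose that $E(y_1,y_2)$ occurs and that $\omega\cap B_*$ consists of $y_1$, $y_2$, a coupler at $z$, and exactly one point within $1/100$ of each new mark. Then $z$ is pivotal. The number of points in $B_*$ is bounded by a constant $M$, so this filling has probability at least some $c>0$. In a given configuration it can occur for at most $M^2$ pairs $(y_1,y_2)$, because both points are among the $M$ nearest to $z$. The Mecke formula now gives
\[
c\,(\lambda_c/2)^2\iint\pr(E(y_1,y_2))\,dy_1\,dy_2\le M^2\,\pr(z\text{ pivotal}).
\]
Together with \eqref{eq:mecke}, this proves \eqref{eq:AG}.

Put $\delta=\min(1/(2C_1),\lambda_c/2)$. Fix a rational $r$ for which $\lambda\in(\lambda_c-\delta,\lambda_c)$, and let $\lambda_+=\lambda+2\delta\in(\lambda_c,2\lambda_c)$. Integrating \eqref{eq:AG} along a line gives
\begin{equation}\label{eq:compare}
\Theta(\lambda,1)\ge\Theta(\lambda_+,0).
\end{equation}

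\step{Step 3: For every $\varepsilon>0$ there is $m$ such that $\Theta(\lambda_+,0)\ge1-\varepsilon$ for all large $\ell$.}
First use intensity $\lambda_+$ on all of $\Pi$, with the balls $S_i$ themselves as targets. For large $m$, each ball meets the infinite cluster of the full process with probability close to one. By \ref{F1}, the probability $q_0$ that they are not joined in $\Pi$ is then small for all large $\ell$.

Now change the intensity in $S_1^+$, and the first target, to those of Step 2. Then do the same in $S_2^+$. Let $q_1,q_2$ be the successive probabilities that the targets are not joined in $\Pi$. Since $\Theta(\lambda_+,0)\ge1-q_2$, it suffices to show that $q_i\le q_{i-1}^{\,\beta}$ for some $\beta>0$ independent of $m$ and $\ell$.

Condition on the points outside $S_i^+$. Let $F\subset S_i^+$ be the set of locations adjacent to a point that is joined to the other target outside $S_i^+$. Before the change, the conditional failure probability is at least $e^{-\lambda_+|F|}$.

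To bound it after the change, tile space by cubes $\Delta$ of side $30W$. The targets are joined if, for some $\Delta$, the set $F\cap\Delta$ contains a point and the part of $S_i^+\setminus S_i$ within $6W$ of $\Delta$ is filled $1/4$-densely. By the Harris inequality this has probability at least $c|F\cap\Delta|$. These events are independent within each of the $2^d$ parity classes of cubes, and one class carries volume at least $2^{-d}|F|$. So the conditional failure probability is at most $e^{-c2^{-d}|F|}$. Jensen's inequality gives the claim, with $\beta=\min(1,c2^{-d}/\lambda_+)$.

\step{Step 4: The block rule.}
Place $M_\ell$ disjoint balls of radius $m$ in the middle half of each block, in the same arrangement, with $M_\ell\to\infty$. Call such a ball $S$ a \emph{seed} if $\omega\cap S$ is $1/4$-dense in $S$. This has a probability $\pi>0$ that does not depend on $\ell$. The points of a seed, and all points within $1/2$ of it, lie in one cluster. In each block that has a seed, use the uniform variable to select one uniformly. Let $p_j$ be its point nearest to its centre.

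With probability tending to one, two adjacent blocks each have at least $\pi M_\ell/2$ seeds. A given pair of seeds is then selected with conditional probability at most $4/(\pi M_\ell)^2$. For a fixed pair of balls, the event $\mathsf A$ with all sites active is independent of the points inside them. By \eqref{eq:compare} and Step 3, the probability that $\mathsf A$ fails for the selected pair is at most
\[
o(1)+M_\ell^2\cdot\pi^2\varepsilon\cdot\frac4{(\pi M_\ell)^2}=4\varepsilon+o(1).
\]

Declare a block open if the following hold: it and its $2d$ neighbours have seeds; $\mathsf A$ holds for the $2d$ selected pairs; every cluster meeting $\Pi'$ has diameter at most $\ell$; and the concentric cube of side $11\ell$ contains at most $K$ points. By Step 1, $p_j$ is then joined to each neighbouring $p_i$ by a chain of distinct clusters inside that cube. This gives (i).

Take $\varepsilon=\varepsilon_0/(20d)$, then $\ell$ large, then $K$ large. Since $\lambda<\lambda_c$, \ref{F1} shows that the block is open with probability greater than $1-\varepsilon_0$. The law of a Poisson process on a bounded cube is continuous in total variation under uniform changes of its intensity. This gives $J$ and (ii).\qed

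\subsection{Proof of Proposition~\ref{prop:shape}}

By Theorem~\ref{thm:blocks} and \ref{F2}, uniformly on $J$,
\begin{equation}\label{eq:moments}
\E_\lambda D(b(v),b(v'))^p\le C_p(1+|v-v'|)^p\qquad(p\ge1).
\end{equation}
The points $b(v)$ lie in one class, and their density is bounded below uniformly on $J$. Lemma~\ref{lem:unique} gives (i), with $\inf_J\theta>0$.

For $v\in\ell\Z^d$, the subadditive ergodic theorem \citep{Kin} shows that $D(b(0),b(kv))/k$ converges in $L^1$ to a constant $N(v)$. The function $N$ is subadditive, homogeneous and at most $C|v|$, so it extends to a seminorm on $\R^d$. Approximating by finitely many lattice directions and using \eqref{eq:moments}, we obtain (ii) with $N(v)$ in place of $\nu|v|$.

Every $y\in\G$ has $D(y,b(y))<\infty$. By stationarity, the expected number of $y\in\G\cap B(0,ML)$ with $D(y,b(y))>\varepsilon L/3$ is $o(L^d)$. By the Cauchy--Schwarz inequality, so is the expected number with $|D(b(0),b(y))-N(y)|>\varepsilon L/3$. Apply this to the points of $\G$ in the unit cube, and use the Mecke formula. On the event $\{0\in\G\}$ we get, in $\pr^0_\lambda$-probability,
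\begin{equation}\label{eq:typicalpairs}
\#\{y\in\G\cap B(0,ML):|D(0,y)-N(y)|>\varepsilon L\}=o(L^d).
\end{equation}
This statement does not refer to the blocks. It determines $N$, because $\G$ has density $\theta$ in the dilates of every ball. As $\pr^0_\lambda$ is rotation-invariant, $N=\nu|\cdot|$ for some $\nu=\nu(\lambda)$. Lemma~\ref{lem:unique}(i) gives $\nu\ge1/A$, and $\nu$ is measurable as a limit of expectations.

The set $\{y:D(0,y)\le t\}$ lies within distance $\rho(0)+At$ of the origin. If $0\notin\G$, the class of $0$ has density zero, so this set has $o(t^d)$ points. If $0\in\G$, then \eqref{eq:typicalpairs} applies. It gives the bound in (iii), and shows that the set has at least $\frac12\theta|B(0,t/(2C))|$ points with probability tending to one. This proves (iii) and (iv), and we may take $c_0$ rational.\qed

\subsection{Local Statistics of the Sample}

For each rational $R$, fix countably many admissible triples $(r,R,J)$ whose intervals $J$ lie in $\{\lambda:\lambda R^d>8\Lambda\}$ and whose interiors cover this set. A \emph{chart} is one of these triples together with an open cube $Q$ with rational vertices, such that $f(3Q)\subset J$ and $\int_{3Q}f\le1/2$. Here $kQ$ is the concentric dilate of $Q$. For each $R$, the charts cover $\{fR^d>8\Lambda\}$.

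From now on $h$ ranges over $B=B(0,1)$, $L$ is an integer, and $\delta=Ln^{-1/d}$. The \emph{block of $z$} is the block containing $n^{1/d}z$, and $N_n(z)$ is the number of points of $X_n$ in it.

\begin{lemma}\label{lem:sample}
Let $\Xn$ be sampled from $f\in\Den$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The limits in \ref{T1} hold in probability for $X_n$ and $f$. There are constants $K_{r,R}$, independent of $f$, such that with probability tending to one
\begin{equation}\label{eq:reachavg}
n^{-1}\sum_{x\in X_n}\rho_n(x)^8\,\one\{f(\bar x)R^d\ge2\Lambda\}\le K_{r,R}.
\end{equation}
\item Every infinite set of integers has an infinite subset along which, almost surely, $(X_n)$ is $f$-typical and every chart has maps $b_n:2Q\to X_n$ with the following properties. The point $b_n(z)$ depends only on the block of $z$, and for all $L$
\begin{equation}\label{eq:X1}
\begin{gathered}
\limsup_n\int_{2Q}\big(|b_n(z)-n^{1/d}z|^d+N_n(z)^2\big)\,dz<\infty,\\
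\limsup_n\int_{Q\times B}D\big(b_n(z),b_n(z+\delta h)\big)^4\,dz\,dh\le CL^4 .
\end{gathered}
\end{equation}
Moreover, fix in advance a countable list of measurable statements $\mathsf E$ about a configuration, a location, a vector $h$ and two marked points, each invariant under translations of the block lattice. Then for every $\mathsf E$ in the list and every Borel set $S\subset Q$,
\begin{multline}\label{eq:X2}
\limsup_n\big|\{(z,h)\in S\times B:\mathsf E\text{ fails for }X_n,\,n^{1/d}z,\,h,\,b_n(z),\,b_n(z+\delta h)\}\big|\\
\le\int_{S\times B}\pr_{f(z)}\big(\mathsf E\text{ is not certified for }\omega,\,v,\,h,\,b(v),\,b(v+Lh)\big)\,dz\,dh,
\end{multline}
where $v$ is uniformly distributed in a block.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\ne z'$, the restrictions of $X_n$ to bounded windows around $n^{1/d}z$ and $n^{1/d}z'$ converge in total variation to independent Poisson processes of intensities $f(z)$ and $f(z')$. Computing two moments therefore gives a weak law for averages of bounded local functions, over sample points or over locations \citep[cf.][]{PY}. This proves \ref{T1} in probability.

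By the uniform continuity of $f$, Lemma~\ref{lem:cubes}(i) applies for large $n$ to all $k\le\kappa_n$ at every point with $f(\bar x)R^d\ge2\Lambda$. In \eqref{eq:reach}, each term of the sum obeys the weak law, and the tail of the sum has uniformly small mean. This gives \eqref{eq:reachavg}.

For (b), apply the block rule to the blocks whose concentric cube of side $11\ell$ lies in $n^{1/d}(3Q)$, and declare all other blocks open. For the Poisson process of intensity $f(n^{-1/d}\,\cdot)$, \ref{F2} applies. Restricted to $n^{1/d}(3Q)$, the law of $X_n$ has a bounded density with respect to the law of that process. Indeed, with $p=\int_{3Q}f\le1/2$, the density at a configuration of $k$ points is $\pr(\mathrm{Poi}(n-np)=n-k)/\pr(\mathrm{Poi}(n)=n)$. So the moment bounds of \ref{F2} hold for the sample.

In particular, with probability tending to one, all sites $j^*$ and connecting shortest paths associated with blocks meeting $n^{1/d}(2Q)$ avoid the artificially opened blocks. Put $b_n(z)=p_{j^*}$, where $j$ is the block of $z$. By \ref{F2}, outside an event of arbitrarily small probability, $j^*$ and these paths are determined by the blocks within a bounded distance of $j$. The weak law and the higher moment bounds now show that the block averages of $|j-j^*|^d$, of $N_n^2$, and of the fourth powers of the path lengths converge in probability to finite constants. Theorem~\ref{thm:blocks}(i) and H\"older's inequality turn this into \eqref{eq:X1}.

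The same approximation gives the weak law for the event that $\mathsf E$ is certified within a given radius, averaged over any rational subcube of $Q$. These are countably many limits in probability, so along a subsequence they all hold almost surely, as do the limits and bounds in (a). Since indicators are bounded, the limits extend from rational cubes to Borel sets. Letting the radius tend to infinity gives \eqref{eq:X2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Fix a subsequence and an outcome as in Lemma~\ref{lem:sample}(b). The list consists of the statements to which \eqref{eq:X2} is applied below, with rational parameters. The rest of the argument is deterministic. Let $\Phi=\Phi_n:X_n\to Y_n$ be given by Lemma~\ref{lem:ring}. Every fixed rational radius belongs to $\Rs_n$ for large $n$. Fix a chart and define
\[
u_n(z)=n^{-1/d}\,\Phi(b_n(z)),\qquad z\in2Q .
\]
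We shall show that a subsequence of $u_n$ converges on $Q$ to an isometry $u$ with $g\circ u=f$.

We say that a statement holds for \emph{most} $z$, or most $(z,h)$, if the upper limit in $n$ of the measure of the exceptional set can be made arbitrarily small by choosing the parameters in the order indicated.

A set $E\subset\R^d$ satisfies $|E|^2\le C\int_E|v-x|^d\,dv$ for every $x$. Hence \eqref{eq:X1} gives $\sum_x|b_n^{-1}(x)|^2\le C/n$. By the Cauchy--Schwarz inequality, for every $F\ge0$,
\begin{equation}\label{eq:CS}
\int_{2Q}F\big(\Phi(b_n(z))\big)\,dz\le C\Big(\frac1n\sum_{y\in Y_n}F(y)^2\Big)^{1/2}.
\end{equation}

\step{Step 1: $g\circ u_n\to f$ in measure on $Q$.}
We read off the density from the radius at which large clusters appear.

For the lower bound, take rationals $s<s'<r_c(4\Lambda/R^d)$ and consider the $z$ with $r_c(f(z))<s$. Under $\pr_{f(z)}$, the class $\G$ meets the infinite $s$-cluster. By \eqref{eq:X2} and Lemma~\ref{lem:local}, for large $t$ and any $k$, most such $z$ have a point $x'\in X_n$ satisfying
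\[
|x'-n^{1/d}z|\le t,\qquad D(b_n(z),x')\le t,\qquad \mathsf C(s,0,k)\text{ holds at }x' .
\]
Each $x'$ serves a set of $z$ of measure at most $Ct^d/n$, and $\Phi(x')$ also satisfies $\mathsf C(s,0,k)$. By \eqref{eq:port}, the fraction of $y\in Y_n$ that satisfy $\mathsf C(s,0,k)$ and $r_c(g(\bar y))\ge s'$ is small for large $k$.

Thus for most $z$ the point $y=\Phi(x')$ has $r_c(g(\bar y))<s'$, and hence $g(\bar y)R^d>4\Lambda$. By \ref{T2} and the same count, for most $z$ it also has $\rho_n(y)\le K'$, where $K'$ is large. Then $|y-\Phi(b_n(z))|\le K'+At$ for large $n$, so $g(u_n(z))-g(\bar y)\to0$. Since $fR^d>8\Lambda$ on $Q$, we may let $s,s'$ run through a fine grid covering the range of $r_c\circ f$. It follows that $(f-g\circ u_n)_+\to0$ in measure.

For the upper bound, take rationals $r\le s'<s$ and consider the $z$ with $r_c(f(z))>s$, assuming that there are some. Let $\lambda$ satisfy $r_c(\lambda)\le s'$. Then $s<R$ and $\lambda R^d>\Lambda$. Under $\pr^0_\lambda$, there are two possibilities.

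If the $r$-class of $0$ has density zero, then $0\notin\G_t$ for large $t$, by Lemma~\ref{lem:unique}(i). Otherwise the $s$-class of $0$ has positive upper density. By Lemma~\ref{lem:unique}(ii) at radii $(s,R)$, it contains the infinite $s$-cluster. Then for large $t$ the statement $\mathsf C(s,t,k)$ holds for every $k$.

By \eqref{eq:port} and Lemma~\ref{lem:local}, the fraction of $y\in Y_n$ such that
\[
r_c(g(\bar y))\le s',\qquad y\in\G_t,\qquad \mathsf C(s,t,k)\text{ fails at }y
\]
is therefore small for large $t$, whatever the value of $k$. On the other hand, all $s$-clusters are finite under $\pr_{f(z)}$. By \eqref{eq:X2}, for large $t$ and then large $k$, most of our $z$ are such that $b_n(z)$ lies in $\G_t$ and fails $\mathsf C(s,t,k)$. The same is then true of $\Phi(b_n(z))$. By \eqref{eq:CS}, $r_c(g(u_n(z)))>s'$ for most such $z$. Since $r<r_c(\lambda)$ on $J$, varying $s,s'$ shows that $(g\circ u_n-f)_+\to0$ in measure.

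\smallskip
Step 1 has the following consequence, which we call \emph{transfer}. Let $\Gamma\subset J$ be Borel, and let $\mathsf E_L$ be basic statements with $\pr^0_\lambda(\mathsf E_L\text{ is certified})\to1$ for each $\lambda\in\Gamma$. Then, for large $L$, $\mathsf E_L$ holds at $\Phi(b_n(z))$ for most $z$ with $f(z)\in\Gamma$. To see this, reduce to compact $\Gamma$ by inner regularity. Apply \eqref{eq:port} to the closed set $\{\dist(g(\cdot),\Gamma)\le\eta\}$, use \eqref{eq:CS}, and let $\eta\to0$.

\step{Step 2: Most short distances are not stretched.}
Write $x=b_n(z)$ and $x'=b_n(z+\delta h)$. Fix rationals $\varepsilon\in(0,1)$ and $q>0$, and let $\Gamma=\{\lambda\in J:q\le\nu(\lambda)<(1+\varepsilon)q\}$. By Proposition~\ref{prop:shape}(ii) and \eqref{eq:X2}, for large $L$, most $(z,h)$ with $f(z)\in\Gamma$ satisfy
\[
D(x,x')\le(1+\varepsilon)q(|h|+\varepsilon)L\le4qL .
\]
Call $x''\in X_n$ \emph{bad for $x$} if $D(x,x'')\le4qL$ and $|\Phi(x)-\Phi(x'')|\ge D(x,x'')/q+\varepsilon L$. Fix a rational $\eta>0$. By Proposition~\ref{prop:shape}(iii) and transfer, for large $L$ and most $z$ with $f(z)\in\Gamma$, at most $\eta L^d$ points are bad for $x$.

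By \eqref{eq:X1}, most $(z,h)$ have $|x'-n^{1/d}z-Lh|\le K'$ when $K'$ is large, uniformly in $L$. For given $z$ and $x'$, this confines $h$ to a set of measure at most $C(K'/L)^d$. Choose $K'$ large, then $\eta$ small, then $L$ large. It follows that $x'$ is not bad for $x$ for most $(z,h)$. Finitely many values of $q$ cover $J$. Therefore, for every $\varepsilon$,
\begin{equation}\label{eq:micro}
\lim_{L\to\infty}\limsup_n\big|\{(z,h)\in Q\times B:|u_n(z+\delta h)-u_n(z)|>(|h|+4\varepsilon)\delta\}\big|=0 .
\end{equation}

\step{Step 3: A Lipschitz limit.}
We must exclude large jumps on the exceptional set in \eqref{eq:micro}. Links are controlled only where $g$ is not small. So let $O=\{gR^d>3\Lambda\}$, and use the bounded pseudometric
\[
d_O(y,y')=\min\{|y-y'|,\ \dist(y,O^c)+\dist(y',O^c)\}.
\]
Put $\tilde\rho(y)=\rho_n(y)\one\{\bar y\in O\}$ and $M=A\,D(x,x')+\tilde\rho(\Phi(x))+\tilde\rho(\Phi(x'))$. By \eqref{eq:X1}, \ref{T2} and \eqref{eq:CS}, we have $\limsup_n\int_{Q\times B}M^4\le CL^4$.

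Where $M<\kappa_n$, the definition of $\rho_n$ gives $d_O(u_n(z),u_n(z+\delta h))\le\delta M/L$. The set where $M\ge\kappa_n$ has measure $O(L^4n^{-2/d})=o(\delta)$. So \eqref{eq:micro} and uniform integrability allow us to choose $L=L_n\to\infty$ so slowly that $\delta=\delta_n\to0$ and
\begin{equation}\label{eq:L1}
\int_{Q\times B}\Big(\frac{d_O(u_n(z),u_n(z+\delta_nh))}{\delta_n}-|h|\Big)_+dz\,dh\longrightarrow0 .
\end{equation}

We now use the compactness argument of \citet{BBM}. Fix $a\in\R^d$ and let $w_n=d_O(a,u_n)$. By \eqref{eq:L1}, the convolution of $w_n$ with a smooth mollifier at scale $\delta_n$ is within $O(\delta_n)$ of $w_n$ in $L^1(Q)$, and is bounded in $W^{1,1}(Q)$. Hence a subsequence of $w_n$ converges in $L^1(Q)$ and almost everywhere to some $w$. For $0\le\varphi\in C_c^\infty(Q\times B)$, a change of variables and \eqref{eq:L1} give
\[
-\int w\,h\cdot\nabla_z\varphi=\lim_n\int\varphi\,\frac{w_n(z+\delta_nh)-w_n(z)}{\delta_n}\le\int\varphi\,|h| .
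\]
So $w$ has a $1$-Lipschitz version.

Take a diagonal subsequence over a countable dense set of $a$, along which also $g\circ u_n\to f$ almost everywhere. For almost every $z$, the points $u_n(z)$ eventually lie in the compact set $\{gR^d\ge4\Lambda\}\subset O$. On this set $d_O$ is a metric, and it equals the Euclidean distance whenever it is small. Thus $u_n$ converges almost everywhere to a map $u$ that is locally $1$-Lipschitz. As $Q$ is convex, $u$ is $1$-Lipschitz. Also, $g\circ u=f$ on $Q$.

\step{Step 4: The limit is an isometry.}
Apply Proposition~\ref{prop:shape}(i),(iv) and \eqref{eq:X2}, with $K'$ large and then $t$ large. For most $z$, every point of $\G_t$ in the block of $z$ is within $D$-distance $K'$ of $b_n(z)$. For most $z$ we also have that $u_n(z)\in O$, that $u_n(z)$ is close to $u(z)$, and that $\tilde\rho(\Phi(b_n(z)))\le K'$. By the bound on $N_n^2$ in \eqref{eq:X1}, the exceptional blocks contain a small fraction of the sample. Hence, for every $\eta>0$,
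\begin{equation}\label{eq:match}
\lim_{t\to\infty}\limsup_n\frac1n\#\big\{x\in\G_t(X_n):\bar x\in Q,\ |n^{-1/d}\Phi(x)-u(\bar x)|>\eta\big\}=0 .
\end{equation}

Let $Z\subset Q$ be compact and $\eta$ small. Apart from the exceptions in \eqref{eq:match}, $\Phi$ maps the points $x\in\G_t(X_n)$ with $\dist(\bar x,Z)<\eta$ injectively to points $y\in\G_t(Y_n)$ with $\dist(\bar y,u(Z))\le2\eta$. Count both sets using \ref{T1}, noting that $g\in J$ on $u(Z)$. Letting $n\to\infty$, $t\to\infty$ and $\eta\to0$ gives the first inequality in
\[
\int_Z\theta(f)\le\int_{u(Z)}\theta(g)\le\int_{u(Z)}\theta(g(y))\,\#(Z\cap u^{-1}(y))\,dy=\int_Z\theta(f)\,|\det\nabla u|\le\int_Z\theta(f).
\]
The equality is the area formula, and the last inequality holds because $u$ is $1$-Lipschitz. Since $\theta>0$, we conclude that $|\det\nabla u|=1$ almost everywhere and that almost every image point has one preimage. Hence $|u(Z)|=|Z|$.

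Let $z,z'\in Q$ be close, and let $Z$ be the union of the closed balls of radius $|z-z'|/2$ around them. Its image lies in the union of the balls of the same radius around $u(z)$ and $u(z')$. These balls cannot overlap in positive measure, so $|u(z)-u(z')|\ge|z-z'|$. Thus $u$ preserves distances locally, and it is the restriction of an isometry of $\R^d$.

\step{Step 5: Gluing.}
Pass to a diagonal subsequence that works for all charts. Consider two overlapping charts with the same $R$, inner radii $r\le r_1$, and isometries $u,u_1$. For $z$ in the overlap, under $\pr_{f(z)}$ the class $\G$ for $r$ is contained in the class $\G$ for $r_1$. By \ref{T1} and Proposition~\ref{prop:shape}(iv), the sample points lying in both sets $\G_t$ have frequency bounded away from zero, as $t\to\infty$, in every open subset of the overlap. By \eqref{eq:match}, $u=u_1$.

Fix $z_0$ with $f(z_0)>0$. For large rational $R$, let $\Omega_R$ be the component of $\{fR^d>8\Lambda\}$ containing $z_0$. We have found one isometry $u_R$ with $g\circ u_R=f$ on $\Omega_R$. The points $u_R(z_0)$ lie in the compact set $\{g=f(z_0)\}$, so the $u_R$ have a limit point $u$ as $R\to\infty$. Since $\{f>0\}$ is open and connected, the sets $\Omega_R$ exhaust it, and $g\circ u=f$ there. Both functions have integral one, so $g\circ u=f$ everywhere.\qed

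\subsection{Proof of Theorem~\ref{thm:inference}}

Enumerate the pairs $(F_i,\varphi_i)$, where $F_i\in\mathcal L$ and $\varphi_i$ belongs to a countable subset of $C_c(\R^d)$ that determines vague convergence. Enumerate also the rational pairs $r_j<R_j$. For an $n$-point configuration $Y$ and $g\in\Den$, put
\begin{align*}
\Delta_n(Y,g)={}&\sum_i2^{-i}\min\Big\{1,\ \Big|\frac1n\sum_{y\in Y}\varphi_i(\bar y)F_i(Y-y)-\int\varphi_i(z)g(z)\,\E^0_{g(z)}F_i\,dz\Big|\Big\}\\
&+\sum_j2^{-j}\,\one\{\text{\eqref{eq:reachavg} fails for }Y,\ g,\ r_j,\ R_j\}.
\end{align*}
By Lemma~\ref{lem:sample}(a), $\Delta_n(X_n,f)\to0$ in probability under $f$.

Suppose that $g_n\to g\in\Den$ uniformly and $\Delta_n(Y_n,g_n)\to0$. Then $(Y_n)$ is $g$-typical. Indeed, $\lambda\mapsto\E^0_\lambda F_i$ is continuous, which gives vague convergence in \ref{T1}. The case $F=1$ then gives tightness. Finally, $\{gR^d\ge3\Lambda\}\subset\{g_nR^d\ge2\Lambda\}$ for large $n$, which gives \ref{T2}.

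\step{Part (i).}
Let $S_n=\inf\{\Delta_n(Y,f_0):\Hs_n(Y)=\Hs_n(X_n)\}$, which is a function of $\Hs_n$. Under $f_0$ it tends to zero in probability. Choose $\varepsilon_n\to0$ such that $S_n<\varepsilon_n$ with probability tending to one under $f_0$, and reject when $S_n\ge\varepsilon_n$.

Suppose that under $f\in\Den_c$ the test accepts with probability at least $c>0$ for infinitely many $n$. Take the subset $I$ of these $n$ given by Theorem~\ref{thm:rigid}. With probability at least $c$, the test accepts for infinitely many $n\in I$. On that event there is an $f_0$-typical sequence with the observed summaries. Hence $f\cong f_0$.

\step{Part (ii).}
For each of the finitely many values of $\Hs_n$, choose a pair $(Y,\hat f_n)$ that minimizes $\Delta_n$ to within $1/n$, among configurations with that summary and densities in $\mathcal P$. Write $\hat Y_n$ for the configuration chosen at the observed value. Under $f\in\mathcal P$,
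\[
\Delta_n(\hat Y_n,\hat f_n)\le\Delta_n(X_n,f)+1/n\longrightarrow0\quad\text{in probability.}
\]
Suppose that $\inf_u\|\hat f_n\circ u-f\|_\infty>\varepsilon$ with probability at least $c>0$ for infinitely many $n$. Pass to a subsequence of these along which the displayed convergence is almost sure and Theorem~\ref{thm:rigid} applies. With positive probability the loss exceeds $\varepsilon$ infinitely often along it. For such an outcome, compactness gives a further subsequence of those $n$ with $\hat f_n\to g\in\mathcal P$ uniformly. Then $(\hat Y_n)$ is $g$-typical, so $f\cong g$ and the loss tends to zero. This is a contradiction.\qed

\section{Discussion}\label{sec:discussion}

For the densities considered here and $d\ge3$, the $\mathcal F$-equivalence obstruction comes from the choice of summary. The topology of the sample at the thermodynamic scale retains the density up to isometry. Two stages of the filtration, one subcritical and one nearly filling space, already determine a metric on a positive fraction of the observations in a small region. Further radii fix the local density and join the regions together.

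The results are qualitative. Couplers are extremely rare, so the proof gives no useful sample size, and we make no claim that the procedures of Theorem~\ref{thm:inference} can be computed efficiently. The metric $D$ itself is obtained by linear algebra and shortest paths, and it would be interesting to study it numerically. The plane is not covered, because a coupler needs two separated loops that link the same uncovered sphere without being nested. Vietoris--Rips complexes and curved manifolds are not covered either, since Lemma~\ref{lem:cavity} uses the complement of a union of balls in $\R^d$.

\appendix

\section{Supplementary Results}

Tile $\R^d$ by closed cubes of diameter $R/2$, some of which are \emph{empty} at random. A \emph{pocket} is a connected component of the union of the empty cubes. For a pocket $P$ made of $k<\infty$ cubes, let $\hat P$ be the open ball of radius $2kR$ around the centre of its lexicographically first cube. This ball contains the $R$-neighbourhood of $\conv P$.

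\begin{lemma}\label{lem:cubes}
There are $p_0,c_1>0$, depending only on $d$, with the following property. Suppose that any $m$ distinct cubes are all empty with probability at most $p_0^m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\mathsf B_k(x)$ be the event that some polygonal curve from $x$ to $\partial B(x,k)$ spends length less than $c_1k$ outside the empty cubes. Then $\pr(\mathsf B_k(x))\le Ce^{-ck}$, where $C,c$ depend only on $d$ and $R$. Here the hypothesis is needed only for cubes in $B(x,k+2R)$.
\item Almost surely all pockets are finite. For every ball $B$, the component $Z$ of $B\cup\bigcup_P\hat P$ containing $B$ is almost surely the union of $B$ and finitely many balls $\hat P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $k/R$ is large, and stop the curve when it first reaches $\partial B(x,k)$. It meets every cube of a self-avoiding sequence of $m=\lfloor k/R\rfloor$ consecutively touching cubes, starting at a fixed cube containing $x$. There are at most $3^{dm}$ such sequences. Call a cube \emph{clean} if none of the $3^d$ cubes touching it, itself included, is empty.

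If fewer than half of the cubes of a sequence are clean, then at least $m/(2\cdot3^d)$ of the at most $3^dm$ cubes touching the sequence are empty. The probability that this happens for some sequence is at most
\[
3^{dm}\,2^{3^dm}\,p_0^{\,m/(2\cdot3^d)}\le e^{-m}
\]
when $p_0$ is small. Otherwise, each clean cube forces the curve to travel at least one side length through the interior of the union of the cubes touching it. These unions have bounded overlap. So the curve spends length at least $c_1k$ outside the empty cubes.

(ii) There are at most $C^k$ connected sets of $k$ cubes containing a given cube. Hence pockets are finite when $p_0$ is small. Suppose that $\hat P$ meets $\hat P'$, where $P$ and $P'$ have $k$ and $k'$ cubes. Given $P$, the first cube of $P'$ has at most $C(kk')^d$ possible positions. Distinct pockets share no cubes. Consider sequences of $m$ distinct pockets whose consecutive balls meet, with the first ball meeting $B$. Their expected number is at most
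\[
C_B\Big(\sum_{k\ge1}Ck^{2d}(Cp_0)^k\Big)^m ,
\]
where $C$ depends only on $d$. For small $p_0$ this is summable in $m$, which proves the claim.
\end{proof}

\end{document}
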